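# THE PROJECTION BFGS METHOD FOR MONOTONE EQUATIONS BEYOND LIPSCHITZ CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Li combined the BFGS update with hyperplane projections and proved global convergence for Lipschitz continuous monotone equations. We study the same method, unchanged, for a continuous monotone map that has a zero and has modulus of continuity $O(t\log^c(1/t))$ near every point that is not a zero. We prove global convergence if $c<36/35$, which covers log-Lipschitz maps. The range widens to $c<2$ for paramonotone maps and to $c<4$ for gradients of convex functions. The exponent $2$ cannot be increased. For every $c>2$ and every dimension $n\ge3$, we construct a strongly monotone map with this modulus on which the method, with a constant regularization parameter, converges to a point that is not a solution. This map is locally Hölder continuous with every exponent below one.

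## 1. Introduction

We are concerned with the equation
$$F(x)=0,\tag{1.1}$$
where the map $F:\mathbb R^n\to\mathbb R^n$ is continuous and satisfies $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. We assume throughout that (1.1) has a solution.

Solodov and Svaiter [11] globalized Newton-type methods for (1.1) by projecting onto separating hyperplanes. Zhou and Li [14] took the search direction from the modified BFGS update of Li and Fukushima [8]. They proved that the iterates converge to a solution when $F$ is Lipschitz continuous; see [13] for a limited memory version. Jiang and Mokhtari [6] later obtained global rates for a different quasi-Newton method, again for Lipschitz maps.

There are projection methods that need no Lipschitz condition, for example [5]. For the full BFGS update, however, the usual trace and determinant argument of Powell [10] and Byrd and Nocedal [1] needs a bound on $\|y_k\|^2/y_k^Ts_k$. Such a bound can be enforced by damping the update, as Curtis, Robinson and Zhou [2] do. For undamped BFGS in convex minimization, Guo and Lewis [4] and Xie [12] proved convergence on structured classes of nonsmooth functions, and Xie also gave counterexamples with discontinuous gradients. Those results concern a different iteration, driven by function values. We know of no convergence theorem for the method of [14] that goes beyond Lipschitz continuity.

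In this paper we ask how much continuity that method needs. For $c\ge0$, we say that $F$ satisfies $(\mathrm L_c)$ if every point at which $F\ne0$ has a neighborhood, and a constant $L$, such that
$$\|F(u)-F(v)\|\le L\|u-v\|\log^c\frac1{\|u-v\|}$$
for all distinct $u,v$ in that neighborhood. We say that $F$ satisfies $(\mathrm P)$ if there is a solution $\bar x$ with
$$\langle F(x),x-\bar x\rangle>0\quad\text{whenever }F(x)\neq0 .$$
Condition $(\mathrm P)$ holds if $F$ is paramonotone, that is, if $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$. In particular, it holds for strictly monotone maps and for gradients of convex functions.

We prove global convergence under $(\mathrm L_c)$ in three cases: $c<36/35$; $c<2$ together with $(\mathrm P)$; and $c<4$ for gradients of convex functions. The convergence theorem of [14] is contained in the case $c=0$. The case $c=1$ admits, for instance, componentwise terms $x_i\log(1+1/|x_i|)$, which are not Lipschitz near the coordinate hyperplanes.

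We then show that a logarithmic relaxation is all that is possible in general. For $c>2$, $n\ge3$ and constant regularization, the method can fail on a strongly monotone map. Thus $2$ is the exact threshold for strongly monotone maps and for paramonotone maps, and no Hölder exponent below one guarantees convergence.

The convergence proof keeps the trace and determinant identities of [1, 10], but does without a bound on $\|y_k\|^2/y_k^Ts_k$. It uses the fact that $F(x_k)^TB_k^{-1}F(x_k)\det B_k$ is almost nondecreasing, and that a large net gain in the trace forces this quantity to jump. The counterexample follows the strategy of Dai [3] and Mascarenhas [9]: the iterates are prescribed first and the map is interpolated afterwards.

Section 2 recalls the method. Section 3 proves convergence, and Section 4 gives the counterexample.

## 2. Algorithm

The following is Algorithm 1 of [14]. We write $g_k=F(x_k)$.

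**Algorithm 1.**

**Step 0.** Take $x_0\in\mathbb R^n$, $\beta,\sigma\in(0,1)$, $h>0$, $r\ge0$, $B_0=I$ and $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2.\tag{2.1}$$
Put $s_k=\alpha_kd_k$ and $z_k=x_k+s_k$. If $F(z_k)=0$, stop.

**Step 3.** Put
$$t_k=-\frac{F(z_k)^Ts_k}{\|F(z_k)\|},\qquad x_{k+1}=x_k-t_k\frac{F(z_k)}{\|F(z_k)\|}.$$

**Step 4.** Put $y_k=F(z_k)-g_k+h\|g_k\|^rs_k$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$
Increase $k$ by one and return to Step 1.

**Remarks.**

(i) Monotonicity gives $y_k^Ts_k\ge h\|g_k\|^r\|s_k\|^2>0$. Hence every $B_k$ is positive definite, and the line search is finite by continuity.

(ii) If $F(x_k+\alpha d_k)^Td_k>0$, then by monotonicity (2.1) fails for $\alpha$ and for every larger steplength.

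(iii) Put
$$q_k=g_k^TB_k^{-1}g_k,\qquad a_k=-g_k^Ts_k=\alpha_kq_k,\qquad p_k=y_k^Ts_k.$$
Then $B_{k+1}s_k=y_k$, and the standard BFGS identities read
$$B_{k+1}=B_k-\frac{g_kg_k^T}{q_k}+\frac{y_ky_k^T}{p_k},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{p_kq_k}{a_k^2}.\tag{2.2}$$
The Cauchy–Schwarz inequality gives $B_k\succeq g_kg_k^T/q_k$.

## 3. Convergence property

We prepare the convergence theorem with five lemmas. The first is essentially in [11, 14].

**Lemma 3.1.** *Suppose that Algorithm 1 does not stop. Then $\sigma\|s_k\|^2\le t_k\le\|s_k\|$, and for every solution $\bar x$,*
$$\|x_{k+1}-\bar x\|^2=\|x_k-\bar x\|^2-t_k^2-2t_k\frac{\langle F(z_k),z_k-\bar x\rangle}{\|F(z_k)\|}.\tag{3.1}$$
*Consequently $\{x_k\}$ is bounded, $\sum t_k^2<\infty$ and $s_k\to0$. If $\liminf\|g_k\|=0$, then $\{x_k\}$ converges to a solution.*

*Proof.* The bounds on $t_k$ follow from (2.1) and the Cauchy–Schwarz inequality. Expanding the square gives (3.1), in which the inner product is nonnegative. If $\liminf\|g_k\|=0$, some cluster point is a solution, and the distance to it is nonincreasing. ∎

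In Lemmas 3.2, 3.3 and 3.5 we make the following assumption, which we will show to be untenable in the stated ranges of $c$.

**Assumption A.** $F$ satisfies $(\mathrm L_c)$ with $c\ge1$, the algorithm does not stop, and $\liminf\|g_k\|>0$.

The set $X$ of cluster points of $\{x_k\}$ is then compact and contains no solution. By compactness, there are $L$ and $\rho_0\le e^{-2c}$ with the following properties. On the closed $\rho_0$-neighborhood $\Omega$ of $X$, $\|F\|$ lies between two positive constants, and
$$\|F(u)-F(v)\|\le\omega(\|u-v\|),\qquad \omega(\rho)=L\rho\log^c(1/\rho),$$
for $u,v\in\Omega$ with $\|u-v\|\le\rho_0$.

We discard finitely many iterations whenever convenient and renumber, so $B_0$ is now just some positive definite matrix. In particular, we assume $\operatorname{dist}(x_k,X)\le\rho_0/4$ and $\|s_k\|/\beta\le\rho_0/4$.

The symbols $\lesssim$ and $\gtrsim$ hide constants independent of $k$ and of the horizon $K$. The symbol $\tilde O$ also hides a fixed power of $\log K$. Put
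$$\lambda_k=\log\frac1{t_k},\qquad A_k=\frac{\|y_k\|^2}{p_k},\qquad D_k=\frac{\|g_k\|^2}{q_k},$$
$$\eta_k=\frac{p_kq_{k+1}}{a_k^2},\qquad u_k=\max\{0,\log\eta_k\},\qquad \delta_k=\frac{|(g_{k+1}-g_k)^Ts_k|}{a_k}.$$
Let $\mu=c$ if $F$ is the gradient of a convex function, and $\mu=2c$ otherwise.

**Lemma 3.2.** *Under Assumption A, we have $a_k\gtrsim t_k$ and*
$$A_k\lesssim\lambda_k^\mu,\tag{3.2}$$
$$e^{u_k}(D_k+D_{k+1})\gtrsim\frac1{t_k\lambda_k^{2c}},\tag{3.3}$$
$$\delta_k\lesssim\sqrt{t_k}\,\lambda_k^c,\qquad \log\eta_k\ge-4\delta_k.\tag{3.4}$$

*Proof.* Let $\Delta=F(z_k)-g_k$. Since $t_k\le\|s_k\|$, we have $\|\Delta\|\lesssim\|s_k\|\lambda_k^c$. Also $p_k\gtrsim\|s_k\|^2$, so $A_k\lesssim\lambda_k^{2c}$.

Suppose that $F$ is the gradient of a convex function and $\Delta\neq0$. Cyclic monotonicity at the points $x_k$, $z_k$ and $w=x_k+\rho\Delta/\|\Delta\|$ gives
$$\langle\Delta,w-z_k\rangle\le\langle F(w)-g_k,w-x_k\rangle,$$
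so $\|\Delta\|\le p_k/\rho+\omega(\rho)$. Take $\rho=(p_k/\lambda_k^c)^{1/2}$. Then $\rho\lesssim\|s_k\|$ and $\log(1/\rho)\lesssim\lambda_k$, whence $\|\Delta\|^2\lesssim p_k\lambda_k^c$. This completes the proof of (3.2).

From $a_k=t_k\|F(z_k)\|+\Delta^Ts_k$ we get $t_k\lesssim a_k\lesssim t_k\lambda_k^c$. If $\alpha_k=1$, then $D_k\gtrsim1/a_k$, and (3.3) follows. If $\alpha_k<1$, the point $z'=x_k+s_k/\beta$ was rejected, so
$$a_k=-F(z')^Ts_k+(F(z')-g_k)^Ts_k\lesssim\|s_k\|^2\lambda_k^c.$$
Therefore
$$\eta_kD_{k+1}=\frac{\|g_{k+1}\|^2p_k}{a_k^2}\gtrsim\frac1{\|s_k\|^2\lambda_k^{2c}}\gtrsim\frac1{t_k\lambda_k^{2c}},$$
and (3.3) follows again.

Finally, $\delta_k\lesssim\omega(t_k)\|s_k\|/t_k\lesssim\sqrt{t_k}\lambda_k^c$. This tends to zero, so we may assume $\delta_k\le1/2$. Since $s_k^TB_{k+1}s_k=p_k$,
$$q_{k+1}p_k\ge(g_{k+1}^Ts_k)^2\ge a_k^2(1-\delta_k)^2.$$
This gives (3.4). ∎

**Lemma 3.3.** *Let Assumption A hold, and put $U_K=\sum_{k<K}u_k$. For large $K$,*
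$$U_K\lesssim\log K+\sum_{k<K}\delta_k,\qquad\text{and}\qquad \lambda_k\lesssim\log K+u_k\quad(k<K).\tag{3.5}$$
*If $\sum t_k^\gamma<\infty$, where $\gamma\in\{1,2\}$, then*
$$U_K=\tilde O\big(K^{1-1/(2\gamma)}\big),\qquad U_K^\mu\gtrsim\frac{K^{1+1/\gamma}}{\log^{2c}K}.\tag{3.6}$$

*Proof.* Taking logarithms in (3.3) gives
$$\lambda_k\lesssim1+u_k+\log^+(D_k+D_{k+1}).\tag{3.7}$$
Together with (3.2), this yields, for some constant $C$,
$$A_k\le C(1+u_k^\mu)+\tfrac14(D_k+D_{k+1}).$$
Let $Z_K=\operatorname{tr}B_K+\sum_{k<K}D_k$. By (2.2), $Z_K=\operatorname{tr}B_0+\sum_{k<K}A_k$. Since $D_K\le\operatorname{tr}B_K$, we have $\sum_{k<K}(D_k+D_{k+1})\le2Z_K$. As $\mu\ge1$, it follows that
$$Z_K\lesssim K+U_K^\mu.\tag{3.8}$$

By (2.2) again,
$$\prod_{k<K}\eta_k=\frac{q_K\det B_K}{q_0\det B_0}\lesssim(\operatorname{tr}B_K)^{n-1}.$$
Hence (3.4) gives $U_K\lesssim1+\log^+Z_K+\sum_{k<K}\delta_k$. Inserting (3.8) and absorbing $\log(1+U_K)$ proves the first part of (3.5). In particular $U_K\lesssim K$, so $Z_K$ grows at most polynomially. Now (3.7) proves the second part.

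Indices with $t_k<K^{-4}$ have $\delta_k=\tilde O(K^{-2})$. The others have $\delta_k=\tilde O(\sqrt{t_k})$. Hölder's inequality therefore gives the upper bound in (3.6).

Thus only $o(K)$ indices $k<K$ have $u_k>1$. Since $\sum t_k^\gamma<\infty$, only $o(K)$ of them have $t_k>K^{-1/\gamma}$. Each remaining index satisfies $D_k+D_{k+1}\gtrsim K^{1/\gamma}/\log^{2c}K$ by (3.3). Summing over these indices and using (3.8) gives the lower bound. ∎

With $\gamma=2$, the two bounds in (3.6) are incompatible when $\mu<2$. This just misses log-Lipschitz maps. To reach them we must improve the estimate of $\sum\delta_k$. The next lemma, a quantitative form of Minty's classical argument, shows that a monotone map is nearly affine on a segment where its monotonicity gap is small.

**Lemma 3.4.** *Let $G$ be monotone, and $\Lambda$-Lipschitz on the ball of radius $2\|x-x'\|$ about $x$. For $\theta\in[0,1]$, put $x_\theta=(1-\theta)x+\theta x'$ and $G_\theta=(1-\theta)G(x)+\theta G(x')$. Then*
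$$\|G(x_\theta)-G_\theta\|^2\le4\Lambda\theta(1-\theta)\langle G(x)-G(x'),x-x'\rangle.$$

*Proof.* Let $v=G(x_\theta)-G_\theta$ and $w=x_\theta-v/(2\Lambda)$. The point $w$ lies in the ball. Average the monotonicity inequalities for $(w,x)$ and $(w,x')$ with weights $1-\theta$ and $\theta$. This gives
$$\langle G(w)-G_\theta,w-x_\theta\rangle+\theta(1-\theta)\langle G(x)-G(x'),x-x'\rangle\ge0.$$
The first term is at most $-\|v\|^2/(2\Lambda)+\|v\|^2/(4\Lambda)$. ∎

**Lemma 3.5.** *If Assumption A holds with $c\le3/2$, then $\sum_{k<K}\delta_k=\tilde O(K^{35/48})$.*

*Proof.* Let $K$ be large and put $b=K^{-1/8}$. Let $G$ be the convolution of $F$ with a smooth nonnegative mollifier of radius $K^{-4}$. Then $G$ is monotone. Within distance $\rho_0/2$ of $X$,
$$\|G-F\|=\tilde O(K^{-4}),\qquad\|G'\|\le\Lambda=\tilde O(1).$$
Define
$$\hat s_k=\frac{s_k}{\|s_k\|},\qquad e_k=\frac{x_{k+1}-x_k}{t_k},\qquad w_k=\frac{G(x_{k+1})-G(x_k)}{t_k}.$$
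Treating $t_k\ge K^{-4}$ and $t_k<K^{-4}$ separately, we find
$$\delta_k\lesssim\sqrt{t_k}\,|w_k^T\hat s_k|+\tilde O(K^{-2}).\tag{3.9}$$
For an interval $J$ of indices, call $l_J=\sum_Jt_k$ its length. Let $w_J$ and $e_J$ be the averages of $w_k$ and $e_k$ over $J$ with weights $t_k$.

*Step 1: division into blocks.* Give the index $k$ the weight $b^3+b^{-5}t_k^2+bu_k$. By (3.6) with $\gamma=2$, the total weight of the indices $k<K$ is $\tilde O(b^{-5})$.

Scan the indices in order. Delete an index whenever it makes the weight accumulated since the last deletion exceed one. This deletes $\tilde O(b^{-5})$ indices, which contribute $\tilde O(b^{-5})$ to $\sum\delta_k$. There remain $\tilde O(b^{-5})$ blocks $I=[i,j)$, each satisfying
$$|I|\le b^{-3},\qquad\sum_It_k^2\le b^5,\qquad\sum_Iu_k\le b^{-1}.$$
By the Cauchy–Schwarz inequality, $l_I\le b$ and $\sum_I\sqrt{t_k}\le b^{-1}$. By (3.2), (3.5) and $2c\le3$,
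$$\sum_IA_k=\tilde O(b^{-3}).\tag{3.10}$$

*Step 2: $w_k$ is nearly constant on a block.* Let $E_I=\sum_It_k\|w_k-w_I\|^2$. We claim that
$$\sum_IE_I=\tilde O(b^{-3}),\qquad\text{and hence}\qquad\sum_I\sqrt{E_I}=\tilde O(b^{-4}),\tag{3.11}$$
where the sums run over all blocks.

Bisect $I$ repeatedly by cardinality, leaving singletons unchanged. This gives $d=\lceil\log_2K\rceil+1$ successive partitions of $I$. For a member $J=[i',j')$ of a partition, put
$$\pi_J=\langle G(x_{j'})-G(x_{i'}),e_J\rangle\ge0.$$
Suppose that $J$ splits into $J_1=[i',m)$ and $J_2=[m,j')$. Put $\theta=l_{J_1}/l_J$ and $\nu=l_{J_1}l_{J_2}/l_J$. In the notation of Lemma 3.4 for $x_{i'}$ and $x_{j'}$,
$$x_m-x_\theta=\nu(e_{J_1}-e_{J_2}),\qquad G(x_m)-G_\theta=\nu(w_{J_1}-w_{J_2}).$$
That lemma and the Lipschitz bound give
$$\nu\|w_{J_1}-w_{J_2}\|^2\le8\Lambda\pi_J+2\Lambda^2\nu\|e_{J_1}-e_{J_2}\|^2.$$
Sum over all splits. By the decomposition of a weighted variance,
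$$E_I\le8\Lambda\sum_J\pi_J+2\Lambda^2\sum_It_k\|e_k-e_I\|^2.$$

Let $e=-g_i/\|g_i\|$. For $k\in I$ we have $\|z_k-x_i\|\lesssim b$, so $\|e_k-e\|=\tilde O(b)$. The last sum above is therefore $\tilde O(b^3)$. Over any one partition,
$$\sum_J\pi_J\le\langle g_j-g_i,e\rangle+\tilde O(b^2)\le\|g_i\|-\|g_j\|+\tilde O(b^2),$$
because the angle between $g_i$ and $g_j$ is $\tilde O(b)$. Thus
$$E_I\le8\Lambda d\,(\|g_i\|-\|g_j\|)+\tilde O(b^2).$$
When we sum over the blocks, the differences telescope except at deleted indices. Since $\sum t_k^2<\infty$, the values $t_k$ at these indices sum to $\tilde O(b^{-5/2})$, and so do the changes in $\|g_k\|$. This proves (3.11).

*Step 3: $\hat s_k$ is nearly orthogonal to $w_I$.* Fix $k\in I$ with $l_{[k+1,j)}\ge b^{4/3}$, and put $\xi=|w_I^T\hat s_k|$. We claim that
$$\xi\le\tilde O(b^{1/6})+8b^{-5/6}\sqrt{E_I}.\tag{3.12}$$
We test the matrix recursion against the fixed vector $\hat s_k$; a related device is used in [12].

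Put $l_m=t_k+\dots+t_{m-1}$ and $\phi(l)=g_k^T\hat s_k+l\,w_I^T\hat s_k$. For $k<m\le j$,
$$|g_m^T\hat s_k-\phi(l_m)|\le R:=\sqrt{bE_I}+K^{-3}.$$
Let $\tau=\xi b^{4/3}/8$. If $\tau\le R$, then (3.12) holds. Assume therefore that $\tau>R$.

The set $\{l:|\phi(l)|\le2\tau\}$ is an interval of length $b^{4/3}/2$. Remove the following indices $m$ from $[k+1,j)$:

- those for which $[l_m,l_{m+1}]$ meets this interval, of total length at most $b^{4/3}/2+2b^{5/2}$;
- those with $u_m>1$, of total length at most $(b^{-1}b^5)^{1/2}=b^2$;
- those with $t_m<K^{-1}$, of total length at most $b^5$.

The remaining set $\mathcal M$ has length at least $b^{4/3}/4$. For $m\in\mathcal M$, both $|g_m^T\hat s_k|$ and $|g_{m+1}^T\hat s_k|$ are at least $\tau$. Moreover $1/t_m=\tilde O(1/q_m+1/q_{m+1})$ by (3.3).

Now use (2.2), $B_j\succeq g_jg_j^T/q_j$, and $\hat s_k^TB_{k+1}\hat s_k=p_k/\|s_k\|^2\le A_k$. They give
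$$\sum_{m=k+1}^j\frac{(g_m^T\hat s_k)^2}{q_m}\le\sum_{m\in I}A_m.$$
By (3.10), $\sum_{\mathcal M}1/t_m=\tilde O(b^{-3}\tau^{-2})$. Hölder's inequality yields
$$\frac{b^4}{64}\le\Big(\sum_{\mathcal M}t_m\Big)^3\le\Big(\sum_{\mathcal M}t_m^2\Big)^2\sum_{\mathcal M}\frac1{t_m}=\tilde O(b^7\tau^{-2}).$$
Thus $\tau=\tilde O(b^{3/2})$, which proves (3.12).

*Step 4: summation.* The indices of $I$ not treated in Step 3 have total length at most $2b^{4/3}$. Their values $\sqrt{t_k}$ therefore sum to $O(b^{-5/6})$. Also $\|w_I\|\le\Lambda$ and $\sum_I\sqrt{t_k}\|w_k-w_I\|\le b^{-3/2}\sqrt{E_I}$. Consequently
$$\sum_I\sqrt{t_k}\,|w_k^T\hat s_k|\le\tilde O(b^{-5/6})+9b^{-11/6}\sqrt{E_I}.$$
Summing over the blocks and using (3.9) and (3.11), we obtain $\tilde O(b^{-35/6})=\tilde O(K^{35/48})$. ∎

We can now prove the main result.

**Theorem 3.6.** *Let $F$ be continuous and monotone, let (1.1) have a solution, and let $F$ satisfy $(\mathrm L_c)$. Suppose that one of the following holds:*

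*(a) $c<36/35$;*

*(b) $c<2$ and $F$ satisfies $(\mathrm P)$;*

*(c) $c<4$ and $F$ is the gradient of a convex function.*

*Then, for every starting point and every choice of the parameters, Algorithm 1 either stops at a solution or generates a sequence that converges to a solution.*

*Proof.* Increasing $c$ weakens $(\mathrm L_c)$, so we may assume $c\ge1$. By Lemma 3.1, it suffices to refute Assumption A.

In case (a), (3.5) and Lemma 3.5 give $U_K=\tilde O(K^{35/48})$. The lower bound in (3.6) with $\gamma=2$ then forces $35\mu/48\ge3/2$. This is impossible, since $\mu\le2c<72/35$.

In cases (b) and (c), condition $(\mathrm P)$ holds. Thus $\langle F(z),z-\bar x\rangle/\|F(z)\|$ has a positive minimum on $\Omega$, and (3.1) gives $\sum t_k<\infty$. The two bounds in (3.6) with $\gamma=1$ force $\mu/2\ge2$. This is impossible, since $\mu<4$. ∎

## 4. A counterexample

In this section we show that the exponent in Theorem 3.6(b) is best possible. During long stretches of iterations, the trial steps rotate slowly and make the determinant of the matrix exponentially small. This permits one exponentially short step, at which the logarithmic factor in $(\mathrm L_c)$ replenishes the trace. The short step uses the following perturbation.

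**Lemma 4.1.** *Let $\rho>0$, and let $W$ be a skew-symmetric matrix with $w=\|W\|\ge1$. There is a map $Q$ with the following properties, where $C$ depends only on $\beta$.*

*(i) $Q(x)=Wx$ for $\|x\|\le\rho$, and $Q(x)=0$ for $\|x\|\ge Cw\rho$.*

*(ii) $\langle Q(x),x/\|x\|\rangle=6w\rho(1/\beta-1)$ for $\|x\|=\rho/\beta$.*

*(iii) $\|Q(x)-Q(x')\|\le Cw\min\{\|x-x'\|,\rho\}$, and the symmetric part of $Q'$ is at least $-I/4$ almost everywhere.*

*Proof.* Put $Q(x)=f_1(\|x\|)Wx+f_2(\|x\|)x/\|x\|$, with $f_1$ and $f_2$ continuous and piecewise linear. The function $f_1$ equals $1$ on $[0,2\rho]$, falls linearly to $0$ at $3\rho$, and then stays $0$. The function $f_2$ vanishes on $[0,\rho]$ and has slope $6w$ on $[\rho,3\rho/\beta]$. It then has slope $-1/4$ until it reaches $0$, where it stays.

The Jacobian of the second term is symmetric, with eigenvalues $f_2'(t)$ and $f_2(t)/t$ at $t=\|x\|$. The symmetric part of the Jacobian of the first term vanishes unless $2\rho<t<3\rho$. There its norm is at most $3w$, while both eigenvalues above are at least $3w$. The remaining claims are immediate. ∎

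**Theorem 4.2.** *Let $c>2$, $n\ge3$, $\beta,\sigma\in(0,1)$, $h>0$ and $r=0$. There are a strongly monotone map $F:\mathbb R^n\to\mathbb R^n$, a constant $L$ and a starting point such that*
$$\|F(u)-F(v)\|\le L\|u-v\|\log^c\frac1{\|u-v\|}\qquad(0<\|u-v\|\le e^{-c}),$$
*and the iterates of Algorithm 1 converge to a point at which $F\ne0$.*

*Proof.* It suffices to treat $n=3$. In higher dimensions, let $F$ act as the identity on the other coordinates and start them at zero.

It also suffices to construct the example for one sufficiently small $\sigma'>0$. Indeed, since $r=0$, replacing $F$ by $\kappa F(\cdot/\kappa)$ and $x_0$ by $\kappa x_0$ turns a run with parameter $\sigma'=\kappa\sigma$ into a run with parameter $\sigma$.

We first prescribe the values of $F$ along the run, and define $F$ in Step 6.

*Step 1: notation.* Since $c>2$, we can choose $\vartheta>1/2$ and $\varphi>0$ with $\vartheta+\varphi<1$ and $c\varphi>2\vartheta$. Put $P=2c\varphi$, so that $P>4\vartheta>1+2\vartheta$.

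Let $e_1,e_2,e_3$ now be the coordinate vectors, and let $V=e_1^\perp$. Define $J$ by $Je_1=0$, $Je_2=e_3$ and $Je_3=-e_2$. Put
$$m=1+h,\qquad M=I+J,\qquad N=mI+J.$$
Fix a large integer $K$. For $k\ge K$, let
$$\varepsilon_k=k^{-\vartheta},\qquad\psi_k=k^\varphi-K^\varphi,\qquad\nu_k=(0,\cos\psi_k,\sin\psi_k)^T,\qquad\xi_k=\varepsilon_k\nu_k.$$
All $o(\cdot)$ estimates are as $K\to\infty$, uniformly in $k\ge K$. A quantity is *negligible* if it is $O(\exp(-c'k^\varphi))$ for a fixed $c'>0$. Our choice of exponents gives
$$\varepsilon_k^2=o(\psi_{k+1}-\psi_k),\qquad\xi_{k+1}-\xi_k=o(\varepsilon_k^2),\qquad k^{-P/2}=o(\varepsilon_k^2).\tag{4.1}$$

We decompose a positive definite matrix as $B=Tvv^T+S$, where $T=B_{11}$ and $v=Be_1/T$. Then $S\succeq0$, $Se_1=0$ and $\det B=T\det(S|_V)$. Moreover,
$$\xi^TS\xi=\min_\tau\,(\xi+\tau e_1)^TB(\xi+\tau e_1),\qquad Bs=y\ \Longrightarrow\ Ss=y-(e_1^Ty)v.\tag{4.2}$$

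*Step 2: the first two iterations.* Let $\ell$ be large and put $\mu_0=1+2h$. We use the iterates $X_0,X_1$, the accepted points $Z_0,Z_1$, and one rejected point $Z_1'$. Prescribe
$$F(X_0)=(0,-2,0)^T,\qquad F(Z_0)=(-\ell,-1,0)^T,\qquad F(X_1)=(1,-2,0)^T,$$
$$F(Z_1)=(-1,-1,1)^T,\qquad F(Z_1')=(0,1,0)^T.$$

The first iteration takes the unit step. Thus $Z_0=X_0+2e_2$ and $X_1=X_0-2F(Z_0)/(\ell^2+1)$. The new matrix is
$$\operatorname{diag}(1,0,1)+\frac{y^0(y^0)^T}{2\mu_0},\qquad y^0=(-\ell,\mu_0,0)^T.$$
The next direction is $d=(d_1,d_2,0)^T$, where $d_1=2\ell/\mu_0-1$ and $d_2=(4+\ell d_1)/\mu_0$. It satisfies $(y^0)^Td=4$.

Choose $\ell\asymp K^{P/2}$ so that $1/d_2$ is a power of $\beta$, and take $1/d_2$ as the steplength. The step is $s^1=e_2+(d_1/d_2)e_1$, and $Z_1=X_1+s^1$. At $Z_1'=X_1+s^1/\beta$ we have $F(Z_1')^Ts^1>0$. Translate the five points so that the next iterate is $\bar x_K=0$.

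The second secant vector is $(-2,m,1)^T+O(1/\ell)$, and $-F(X_1)^Td\asymp\ell^2$. By (2.2) and (4.2), the resulting matrix $\bar B_K=T_Kv_Kv_K^T+S_K$ satisfies
$$T_K\asymp K^P,\qquad v_K=e_1+O(1/\ell),\qquad\|S_K\|=O(1),\qquad S_Ke_2=Ne_2+O(1/\ell).\tag{4.3}$$

As $\ell\to\infty$, both $X_0$ and $X_1$ tend to $p=(-1,-1,1)^T/3$. The points $Z_0,Z_1,Z_1'$ tend to $p+2e_2$, $p+e_2$, $p+e_2/\beta$. The table gives the limits of $\langle F(u)-F(u'),u-u'\rangle$. In its last column, $u'$ is any point with $u'=o(1)$ and value $e_1+o(1)$.

| | $Z_0$ | $Z_1$ | $Z_1'$ | $u'$ near $0$ |
|---|---|---|---|---|
| $X_0$ | $2$ | $1$ | $3/\beta$ | $1$ |
| $X_1$ | $4$ | $1$ | $3/\beta$ | $2/3$ |
| $Z_0$ | | $2m+1$ | $(2m+1)/\beta-2$ | $+\infty$ |
| $Z_1$ | | | $2/\beta-2$ | $1/3$ |
| $Z_1'$ | | | | $1/\beta$ |

For the entries involving $Z_0$, use $F(Z_0)^T(Z_0-X_1)=0$ and $F(Z_0)^Ts^1=4/d_2-2m$. All entries are positive. The remaining pair $X_0,X_1$ gives exactly $2\ell/(\ell^2+1)>0$.

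*Step 3: rounds.* The rest of the run consists of rounds $k=K,K+1,\dots$. From now on, subscripts count rounds. The rounds $2K,4K,8K,\dots$ are called *special*. For $\kappa=2^iK$ with $i\ge0$, the rounds $\kappa,\dots,2\kappa-1$ form a *stage*.

Round $k$ starts from a point $\bar x_k$ and a matrix $\bar B_k=T_kv_kv_k^T+S_k$. Define
$$\gamma_k=1+e_1^T\bar x_k,\qquad\bar s_k=\xi_k-\Big(v_k^T\xi_k+\frac{\gamma_k}{T_k}\Big)e_1,\qquad\bar g_k=-\bar B_k\bar s_k=\gamma_kv_k-S_k\xi_k.$$
Note that $v_k^T\bar s_k=-\gamma_k/T_k$. We will prescribe $F(\bar x_k)=g_k'$, and we put
$$\Phi_k(x)=g_k'+M(x-\bar x_k).$$

In a round that is not special, we set $g_k'=g_k=\bar g_k$, $x_k=\bar x_k$ and $B_k=\bar B_k$. A special round begins with an extra iteration, which produces $x_k$, $B_k$ and $g_k=F(x_k)$. Every round ends with an ordinary iteration, in which
$$s_k=-B_k^{-1}g_k,\qquad z_k=x_k+s_k,\qquad F(z_k)=\Phi_k(z_k).$$

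We prove by induction that
$$T_k\asymp k^P,\qquad\|S_k\|=O(1),\qquad v_k=e_1+o(1),\qquad\bar x_k=o(1),\tag{4.4}$$
$$S_k\xi_k=N\bar s_k-(e_1^TN\bar s_k)v_k+o(\varepsilon_k^2).\tag{4.5}$$
We also prove that in special rounds, for a fixed $c_1>0$,
$$\|S_k\|\le m+3,\qquad\det\bar B_k\le\exp(-c_1k^\varphi).\tag{4.6}$$
For $k=K$, (4.4) and (4.5) follow from (4.3). They imply
$$\bar s_k=\xi_k+o(\varepsilon_k),\qquad S_k\nu_k=m\nu_k+J\nu_k+o(1),\qquad\bar s_k^T\bar B_k\bar s_k=(m+o(1))\varepsilon_k^2.\tag{4.7}$$

*Step 4: the extra iteration.* Let $k$ be special. Let $\lambda$ be the least eigenvalue of $\bar B_k$, with unit eigenvector $u$. By (4.6), $\lambda$ is negligible.

Prescribe $g_k'=\bar g_k-\lambda^{1/4}u$. The search direction is then $d'=\bar s_k+\lambda^{-3/4}u$. With $\hat u=d'/\|d'\|$, we have
$$q':=d'^T\bar B_kd'=(1+o(1))\lambda^{-1/2},\qquad a':=-g_k'^T\hat u=(1+o(1))\lambda^{1/4},\qquad\hat u^T\bar B_k\hat u=(1+o(1))\lambda.$$
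Hence $v_k^T\hat u$ and $S_k\hat u$ are negligible. By (4.4) and (4.7),
$$\hat u=\pm\frac{mJ\nu_k-\nu_k}{\sqrt{m^2+1}}+o(1).$$

Put $\theta=k^{P/2}\gamma_k/(T_k\varepsilon_k)$, which is $o(1)$, and define
$$b=\chi\big(k^{P/2}v_k+J\nu_k+\theta\nu_k\big).$$
Here the scalar $\chi$ is chosen so that $b^T\hat u=\sqrt m$. Then $\chi^2=m+1/m+o(1)$. By the choice of $\theta$, we have $b^T\bar s_k=0$.

The vector $f=\sqrt m\,b-N\hat u$ is orthogonal to $\hat u$. So $W=f\hat u^T-\hat uf^T$ is skew-symmetric, $W\hat u=f$, and $w=\|W\|\asymp k^{P/2}$.

Choose a power $\alpha'$ of $\beta$ with $\rho:=\alpha'\|d'\|\in(\beta a'/2,a'/2]$. Let $Q_k$ be the map given by Lemma 4.1 for $W$ and $\rho$. Its support has negligible radius. On the closed ball of radius $\rho/\beta$ about $\bar x_k$, prescribe
$$F=\Phi_k+Q_k(\cdot-\bar x_k).$$
At $z'=\bar x_k+\rho\hat u$ and at the preceding trial point, we have
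$$-F(z')^T(\rho\hat u)=\rho(a'-\rho)\ge\rho^2,\tag{4.8}$$
$$F(\bar x_k+\rho\hat u/\beta)^T\hat u=-a'+\rho/\beta+6w\rho(1/\beta-1)>0.\tag{4.9}$$
We take $z'$ as the accepted point.

The secant vector is $\rho(N+W)\hat u=\sqrt m\,\rho b$. The new matrix is therefore
$$B_k=\bar B_k+bb^T-g_k'g_k'^T/q',$$
and the last term is negligible. The new iterate $x_k$ lies within $\rho$ of $\bar x_k$. Hence $x_k-\bar x_k$ and $g_k-\bar g_k$ are negligible.

The least eigenvalue of $\bar B_k+bb^T$ is bounded away from zero. Indeed, suppose that its quadratic form were $o(1)$ at a unit vector $\xi$. Then $k^{P/2}v_k^T\xi$, $S_k\xi$ and $b^T\xi$ would all be $o(1)$. By (4.4) and (4.7), so would $e_1^T\xi$, $(J\nu_k)^T\xi$ and $\nu_k^T\xi$, which is impossible. Since $(\bar B_k+bb^T)\bar s_k=-\bar g_k$, it follows that $s_k-\bar s_k$ is negligible.

Write $B_k=Tvv^T+S$. Up to negligible errors,
$$T=T_k+\chi^2k^P,\qquad v-v_k=O(k^{-P/2}),\qquad\|S\|\le\|S_k\|+\chi^2(1+\theta^2).\tag{4.10}$$
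For the last bound, choose $\tau$ in (4.2) so that $v_k^T(\xi+\tau e_1)=0$. By (4.6), $\|S\|$ is bounded by a constant that depends only on $h$.

*Step 5: the ordinary iteration.* In every round, the differences $s_k-\bar s_k$, $g_k-\bar g_k$ and $y_k-Ns_k$ are zero or negligible. By (4.7), both $a_k=s_k^TB_ks_k$ and $p_k$ equal $(m+o(1))\varepsilon_k^2$. Moreover,
$$F(z_k)=e_1+o(1),\qquad-F(z_k)^Ts_k=(h+o(1))\varepsilon_k^2,\qquad\bar x_{k+1}-\bar x_k=-h\varepsilon_k^2e_1+o(\varepsilon_k^2).\tag{4.11}$$

Write $B_k=Tvv^T+S$. The first column of (2.2) gives $T_{k+1}=T+O(\varepsilon_k^{-2})$ and
$$T_{k+1}(v_{k+1}-v)=-\frac{e_1^Tg_k}{a_k}\big(g_k-(e_1^Tg_k)v\big)+\frac{e_1^Ty_k}{p_k}\big(y_k-(e_1^Ty_k)v\big)=O(\varepsilon_k^{-1}).$$
During a stage, the ordinary iterations therefore change $T$ by $O(\kappa^{1+2\vartheta})=o(\kappa^P)$. By (4.10) and $2^{-P}<1/4$, the ratio $T_k/k^P$ stays between two fixed positive constants.

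An ordinary iteration changes $v$ by $O(k^{\vartheta-P})$, and an extra iteration changes it by $O(k^{-P/2})$. These increments, and those of $\bar x_k$, have sum $o(1)$. This proves the last two claims of (4.4) for $k+1$. It also gives
$$v_{k+1}-v_k=o(\varepsilon_k^2),\qquad\bar s_{k+1}-\bar s_k=o(\varepsilon_k^2).\tag{4.12}$$

Next we estimate the determinant. The ordinary iteration multiplies it by $p_k/a_k$, which is $1+o(1)$ in the first round of a stage. In the other rounds, $B_ks_{k-1}=y_{k-1}$, so
$$a_k\ge(y_{k-1}^Ts_k)^2/p_{k-1}.$$
By (4.12), the unit vectors along $s_{k-1}$ and $s_k$ differ by $o(\varepsilon_k)$. Using (4.1), we obtain
$$\frac{y_{k-1}^Ts_k}{\|s_{k-1}\|\|s_k\|}=m+(1+o(1))(\psi_k-\psi_{k-1}).$$
Since $p_k/\|s_k\|^2-m$ is negligible, it follows that
$$\frac{p_k}{a_k}\le\exp\Big(-\frac{\psi_k-\psi_{k-1}}m\Big).$$
Thus, in the stage starting at $\kappa$,
$$\det\bar B_{k+1}\le2\det B_\kappa\,\exp\big(-(\psi_k-\psi_\kappa)/m\big).$$
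Hence $\det(S_{k+1}|_V)$ is bounded, and the second part of (4.6) holds at round $2\kappa$.

By the secant equation and (4.2),
$$S_{k+1}s_k=y_k-(e_1^Ty_k)v_{k+1}.\tag{4.13}$$
Let $\nu$ be the unit vector along the projection of $s_k$ on $V$. Then $S_{k+1}\nu=N\nu+o(1)$, and the Cayley–Hamilton theorem on $V$ gives
$$\operatorname{tr}S_{k+1}=\frac{\det(S_{k+1}|_V)+\|S_{k+1}\nu\|^2}{\nu^TS_{k+1}\nu}\le\det(S_{k+1}|_V)+m+2.$$
This bounds $\|S_{k+1}\|$ and proves the first part of (4.6). Finally, (4.12) and (4.13) give (4.5) for $k+1$.

The constants do not deteriorate in this induction. The bound on $S$ is reset in each special round. The error in (4.5) is derived afresh from (4.13), and for this it is enough that the previous error be at most $\varepsilon_k^2$. So the induction closes for large $K$.

*Step 6: definition of $F$.* By the bounds on its increments, $v_k$ has a limit $v_\infty$, and
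$$\|v_k-v_\infty\|=O(k^{1+\vartheta-P}+k^{-P/2})=o(\varepsilon_k).$$
Put $R_k=g_k'-e_1-M\bar x_k$. By (4.5),
$$\bar g_k=(\gamma_k+e_1^TN\bar s_k)v_k-N\bar s_k+o(\varepsilon_k^2).$$
Together with (4.11) and (4.12), this gives $\bar g_{k+1}-\bar g_k=-h\varepsilon_k^2e_1+o(\varepsilon_k^2)$. Hence
$$R_{k+1}-R_k=o(\varepsilon_k^2),\qquad R_K=o(1).$$

The numbers $\zeta_k=v_\infty^T\bar x_k$ satisfy $\zeta_k-\zeta_{k+1}=(h+o(1))\varepsilon_k^2$. Define a continuous function $R:\mathbb R\to\mathbb R^3$ as follows. It equals $R_k$ on the interval $|\zeta-\zeta_k|\le h\varepsilon_k^2/4$, is linear between consecutive intervals, and is constant on the two remaining half-lines. Its Lipschitz constant is $o(1)$. Put
$$F_0(x)=e_1+Mx+R(v_\infty^Tx).$$
Then $F_0$ is Lipschitz and strongly monotone with modulus $1/2$. It equals $\Phi_k$ on the slab $|v_\infty^Tx-\zeta_k|\le h\varepsilon_k^2/4$.

This slab contains $z_k$, because
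$$v_\infty^T\bar s_k=-\gamma_k/T_k+(v_\infty-v_k)^T\bar s_k=o(\varepsilon_k^2).$$
In a special round, the slab also contains the support of $Q_k(\cdot-\bar x_k)$, and $z_k$ lies outside that support.

Let $\mathcal U$ be a closed ball about $0$, of radius $o(1)$, whose interior contains all points and supports used in the rounds. On $\mathcal U$ we have $F_0=e_1+o(1)$. Now fix $K$. By Step 2, the restriction of $F_0$ to $\mathcal U$, together with the five initial values, defines a Lipschitz and strongly monotone map $F_1$ on $\mathcal U\cup\{X_0,Z_0,X_1,Z_1,Z_1'\}$.

For small $\tau>0$, the map $I-\tau F_1$ has Lipschitz constant less than one. Kirszbraun's theorem [7] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Applying it to $I-\tau F_1$ extends $F_1$ to a Lipschitz, strongly monotone map on $\mathbb R^3$. Define
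$$F=F_1+\sum_{k\text{ special}}Q_k(\cdot-\bar x_k).$$
This map takes all the prescribed values.

The supports are disjoint and lie in the interior of $\mathcal U$. By Lemma 4.1(iii), the partial sums are strongly monotone with a common modulus. Hence $F$ is strongly monotone.

In a special round,
$$w\asymp k^{P/2}=k^{c\varphi}\lesssim\log^c(1/\rho).$$
By Lemma 4.1(iii), the maps $Q_k$ therefore have a common modulus of continuity $O(t\log^c(1/t))$ on $(0,e^{-c}]$. At most two of them contribute to any difference $F(u)-F(v)$. So $F$ has the asserted modulus.

It remains to check the line searches. By Step 2, (4.8) and (4.11), there is $\sigma'>0$ for which every designated step satisfies (2.1). In the ordinary iterations and in the very first iteration, the designated steplength is one. In the other iterations, all larger steplengths are rejected, by Remark (ii), Step 2 and (4.9).

Thus we have constructed a run of Algorithm 1. Since $\sum\varepsilon_k^2<\infty$, its iterates converge to a point of $\mathcal U$ that lies in none of the supports. At that point $F=F_0\ne0$. ∎

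## 5. Final remark

For strongly monotone maps and for paramonotone maps, Theorems 3.6 and 4.2 identify the critical modulus of continuity for Algorithm 1 as $t\log^2(1/t)$. The method converges for every smaller power of the logarithm. For every larger power it can fail, when $n\ge3$ and $r=0$. The counterexample concerns the undamped update and exact arithmetic.

We have not decided the endpoint $c=2$. For general monotone maps, we have shown only that the threshold lies between $36/35$ and $2$. We do not know whether the exponent $4$ for gradients is sharp.
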